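# An Elementary Proof of a Corrected Risk Bound for Spline-Sieve Spectrum Estimation and Radar Imaging

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Moulin, O'Sullivan, and Snyder stated a bound on the expected Kullback–Leibler error of maximum-likelihood estimates over a sieve of B-splines, and deduced how fast the sieve should grow. Four examples show that the bound is false under their hypotheses. An elementary proof is given under amended ones: the intensity function is continuous and positive, the observation kernel is orthonormal and resolves the splines, and noise-free estimates are kept above a positive floor. In spectrum estimation, continuity and the kernel conditions are automatic. The proof treats the exact likelihood and retains the original coefficient of the estimation term. An entropy bound and the Cauchy–Schwarz inequality replace the chi-square and Szegő limit theorems.**

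*Index Terms*—**Sieves, maximum likelihood, entropy, B-splines, Kullback–Leibler risk, spectrum estimation, radar imaging.**

## I. Introduction

A power spectrum and the scattering function of a diffuse radar target are both *intensity functions*. Each is the variance profile $S$ of an uncorrelated Gaussian process on a $d$-dimensional box, observed through $N$ noisy linear measurements. Following Grenander [10], Moulin, O'Sullivan, and Snyder [14] estimate $S$ by maximum likelihood (ML) over splines of order $L$ with nonnegative coefficients, on a grid with $M(i)$ cells along axis $i$.

Their main result [14, Propositions 3 and 4] concerns the expected Kullback–Leibler information per sample. Let $S$ belong to the Sobolev space $L^2_q$, and put $\ell=\min(L,q)$ and $|M|=\prod_iM(i)$. The assertion is that

$$d^{(N)}(S:\hat S)\le\frac{1+o(1)}2\left[\sum_{i=1}^d\frac{R(i)}{M(i)^{2\ell}}+\frac{|M|}N\right]\tag{1.1}$$

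when every $M(i)\to\infty$ and $|M|=o(N)$. Here $R(i)$ measures the roughness of $S$. Balancing the terms gives the rate $N^{-2\ell/(2\ell+d)}$.

The derivation in [14] imports a Szegő-type theorem and a chi-square expansion from [13], the theory of misspecified ML estimates from [11], and spline error bounds from [16]. As presented there, it applies fixed-dimension asymptotics to a growing sieve. We know of no other proof. Among related results, Chow and Grenander [5] established consistency of a spectral sieve. Kooperberg *et al.* [12] and Dahlhaus and Polonik [6] obtained rates for sieves fitted by periodogram-based likelihoods. Spokoiny [17] derived finite-sample likelihood expansions by chaining.

The result cannot be proved exactly as stated, because it is false. We prove (1.1) under these amendments:

- $S$ is continuous and positive.
- The kernel is orthonormal and resolves the splines.
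- Without noise, the estimate is kept above a positive floor lower than $\min S$.

Orthonormality follows from the hypotheses of [14] for a fixed continuous kernel. Counterexamples show that none of the other amendments can simply be deleted. For spectrum estimation in noise, the only added hypothesis is $S>0$. Section VII lists cases that we neither prove nor refute.

The idea is to expand the likelihood about a quantized version of the estimate. This point is uniformly close to the estimate by construction, so no preliminary consistency argument is needed. Its entropy is so small that it can be treated as nonrandom. The principle that entropy controls selection bias is taken from Russo and Zou [15]. Code lengths and entropies of discretized estimates appear in the risk bounds of Barron and Cover [2] and Brinda and Klusowski [3]. Our division of the error into fit and overfit is Akaike's [1].

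Section II describes the model. Sections III and IV bound the estimation and approximation errors, and Section V combines them. The counterexamples are in Section VI.

## II. Model

After rescaling, the domain is $U=[0,1]^d$ and the kernel energy $E_G$ of [14] is one. Let $g(u)\in\mathbb C^N$ be the vector of kernel samples. It is bounded for each $N$, and the kernel may change with $N$. Define

$$T(f):=\int_Uf(u)g(u)g(u)^\dagger du,\qquad \Phi_Nf(v):=\frac1N\int_U|g(v)^\dagger g(u)|^2f(u)\,du.$$

Thus $\Phi_N$ smooths by the squared ambiguity function, and

$$\operatorname{tr}[T(f)T(f')]=N\int f'\,\Phi_Nf.\tag{2.1}$$

The data vector $r$ is circular complex Gaussian with mean zero and covariance $T(S)+N_0I$, where $N_0\ge0$ is known.

Let $B_m$ be the $Q=\prod_i(M(i)+L-1)$ tensor-product B-splines on the uniform grid, and write $S_a:=\sum_ma(m)B_m$. We use only their basic properties [7]. They are nonnegative and sum to one, and each is positive inside its support, which is $L$ cells wide. They span the polynomials of degree less than $L$ in each variable, and those not vanishing on a given cell form a basis of these polynomials there. Scaling each cell to a unit cube therefore gives

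$$c\sum_mz(m)^2\le Q\int S_z^2\le C\sum_mz(m)^2,\qquad z\in\mathbb R^Q.\tag{2.2}$$

Fix $\epsilon\ge0$. The estimate is $\hat S=S_{\hat a}$, where $\hat a$ is any measurable maximizer of the likelihood over the closed convex set

$$\mathbf A:=\{a\ge0:\ S_a\ge\epsilon\}.$$

For $\epsilon=0$, this is the estimate of [14]. The following assumptions make up Condition A).

A1) $\Phi_Nf\to f$ in $L^1$ for every $f\in L^1$.

A2) $T(1)=I$.

A3) $\operatorname{tr}[T(S_z)^2]\ge cN\int S_z^2$ for all $z\in\mathbb R^Q$ and all large $N$.

A4) $S$ is continuous, $S\ge\epsilon$, and $N_0+\epsilon>0$.

Assumption A1) is C1) of [14]. By the uniform boundedness principle and symmetry, it makes the $\Phi_N$ uniformly bounded on $L^1$ and on $L^\infty$.

Assumption C2) of [14] says that $N^{-1}\sum_kg(u_k)g(u_k)^\dagger=I$ on a uniform grid of $N$ points. For a fixed continuous kernel the entries are Riemann sums, and refining the grid gives A2).

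Assumption A3) follows from A1) when $M$ is fixed or grows slowly enough. Continuity in A4) is automatic when $2q>d$.

The Fourier kernel $e^{j2\pi k\cdot u}$, $0\le k(i)<N(i)$, satisfies A1)–A3) whenever every $M(i)=o(N(i))$. Here $\Phi_N$ is convolution with the Fejér kernel, so only A3) needs comment. For a periodically extended spline $f$, scaling on each cell gives

$$\int|f(u+t)-f(u)|^2du\le C\min\Big(1,\sum_iM(i)|t(i)|\Big)\int f^2.$$

Averaging over $t$ against the Fejér kernel yields $\int f^2-\int f\Phi_Nf=o(\int f^2)$. In spectrum estimation, A3) thus holds throughout the range $M=o(N)$.

We put $n:=N/Q$ and $s:=S+N_0$. The roughness indexes are

$$R(i):=C_L\int_U|\partial_i^\ell S|^2s^{-2},$$

where $C_L$ depends only on $L$ and the fixed dimension $d$. Other positive constants $c,C$ may depend on the model, but not on $N$, $M$, or the parameters $\delta,t$ below. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms of vectors, and the Hilbert–Schmidt and operator norms of matrices. Finally, $\langle X,Y\rangle:=\operatorname{tr}[XY]$, and $H$ is entropy in nats.

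## III. Maximum-Likelihood Estimation

Condition A) is assumed in Sections III–V.

### A. Whitening

Define

$$K_a:=T(s)^{-1/2}T(S_a+N_0)T(s)^{-1/2},\qquad P_a:=K_a^{-1},$$

$$V_m:=T(s)^{-1/2}T(B_m)T(s)^{-1/2},\qquad V(z):=\sum_mz(m)V_m.$$

Then $V_m\ge0$, $K_a\ge V(a)$, and $K_a-K_b=V(a-b)$. For $a\in\mathbf A$ and $z\in\mathbb R^Q$,

$$\|P_a\|_\infty\le C,\qquad\|V(z)\|_\infty\le C\|z\|_\infty,\qquad cn\|z\|_2^2\le\|V(z)\|_2^2\le Cn\|z\|_2^2.\tag{3.1}$$

The first two bounds follow from A2) and A4). The others use (2.1), (2.2), A3), and $\int f\Phi_Nf\le\int\Phi_N(f^2)\le C\int f^2$.

Let $\xi:=T(s)^{-1/2}r$ and $W:=\xi\xi^\dagger-I$. The Kullback–Leibler information and the negative loglikelihood ratio are, respectively,

$$D(a):=\operatorname{tr}[P_a-I-\ln P_a],\qquad F(a):=D(a)+\langle W,P_a-I\rangle.$$

Thus $\hat a$ minimizes $F$, and $d^{(N)}(S:\hat S)=ED(\hat a)/N$ by definition. On $\mathbf A$, we have $D(a)\to\infty$ as $\|a\|_2\to\infty$, and $|F-D|\le C(\|\xi\|_2^2+N)$. Hence $\hat a$ exists and $ED(\hat a)$ is finite.

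Since $p-1-\ln p\ge c(p-1)^2$ for $0<p\le C$,

$$\|P_a-I\|_2^2\le CD(a).\tag{3.2}$$

For $a,b\in\mathbf A$ and any matrix $X$,

$$P_b-P_a=P_b(K_a-K_b)P_a,\tag{3.3}$$

$$\|P_bXP_a-X\|_2\le C\|X\|_\infty\big(\|P_a-I\|_2+\|P_b-I\|_2\big).\tag{3.4}$$

Taking $X=K_a-K_b$ gives

$$\|K_a-K_b\|_2^2\le C\big(1+\|a-b\|_\infty^2\big)\big(D(a)+D(b)\big).\tag{3.5}$$

### B. Quadratic Forms

If $X$ is a nonrandom Hermitian matrix with eigenvalues $x_k$, then $\langle W,X\rangle=\sum_kx_k(Y_k-1)$, with independent unit exponentials $Y_k$. This sum has mean zero, variance $\|X\|_2^2$, and fourth moment at most $9\|X\|_2^4$. In particular, the orthogonal projection $w$ of $W$ on a fixed $k$-dimensional real space of Hermitian matrices satisfies $Ew=0$ and $E\|w\|_2^2=k$.

The next lemma, a version of the bound in [15], allows $X$ to depend on the data.

*Lemma 1:* If $X$ is a discrete random Hermitian matrix, $\lambda>0$, and $\lambda\|X\|_\infty\le1/2$, then

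$$|E\langle W,X\rangle|\le H(X)/\lambda+\lambda E\|X\|_2^2.$$

*Proof:* Let $p$ be the probability mass function of $X$, and put $Z_x:=\exp(\lambda\langle W,x\rangle-\lambda^2\|x\|_2^2)$. Since $-\ln(1-y)-y\le y^2$ for $|y|\le1/2$, we have $EZ_x\le1$ for each value $x$. Therefore

$$E[p(X)Z_X]\le\sum_xp(x)EZ_x\le1.$$

Jensen's inequality gives $E\ln[p(X)Z_X]\le0$. Repeat with $-X$. □

### C. Quantization of the Estimate

*Lemma 2:* For $0<\delta\le1/4$, there is a discrete random point $b\in\mathbf A$ such that $\|\hat a-b\|_\infty\le\delta$, the point $b$ minimizes $D$ on the segment $[b,\hat a]$, and

$$H(b)\le C\ln(1/\delta)\left[\delta Q+\frac{ED(\hat a)}{n\delta^4}\right].$$

*Proof:* We locate $\hat a$ first in a large cube and then in a small one. Let $J:=\lfloor\delta\hat a\rfloor$, and let $a^\circ$ minimize $D$ on $\mathbf A\cap\delta^{-1}(J+[0,1]^Q)$. Let $J'$ be a nearest integer vector to $(\hat a-a^\circ)/\delta$, and let $b$ minimize $D$ on

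$$\mathbf A\cap\big(a^\circ+\delta J'+[-\delta/2,\delta/2]^Q\big).$$

One minimizer is fixed in advance for each cube. Both sets are convex and contain $\hat a$, which proves the first two claims. Also $H(b)\le H(J)+H(J')$.

For $p=\log_2(1/\delta)\ge2$, we have $\sum_{k\in\mathbb Z}(1+|k|)^{-p}\le1+6\delta$. Comparing the law of $J$ with the corresponding product law gives

$$H(J)\le6\delta Q+p\,E\sum_m\ln(1+|J(m)|),$$

and likewise for $J'$. It remains to bound the two sums.

For $J'$, use $D(a^\circ)\le D(\hat a)$, (3.1), and (3.5):

$$\sum_m\ln(1+|J'(m)|)\le\|J'\|_2^2\le\frac4{\delta^2}\|\hat a-a^\circ\|_2^2\le\frac{CD(\hat a)}{n\delta^4}.$$

For $J$, choose $C_0\ge1$ with $\sum_mV_m\le C_0I$. Let $a\in\mathbf A$, and let $v$ be a unit eigenvector of $K_a$ with eigenvalue $x$. Concavity of the logarithm gives

$$\sum_m\frac{v^\dagger V_mv}{C_0}\ln(1+\delta a(m))\le\ln(1+\delta x)\le8\delta+2\Big(\frac1x-1+\ln x\Big).$$

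The last inequality is checked separately for $\ln x\le2$ and $\ln x>2$. Sum over an eigenbasis, and use $\operatorname{tr}V_m\ge\|V_m\|_2^2/\|V_m\|_\infty\ge cn$, to obtain

$$\sum_m\ln(1+\delta a(m))\le C\big[\delta Q+D(a)/n\big].\tag{3.6}$$

Since $0\le J\le\delta\hat a$, the lemma follows. □

### D. Estimation Error

In this subsection $n\to\infty$ and $\delta:=n^{-1/5}$. We first show that the loglikelihood is quadratic, on average, along short random segments.

*Lemma 3:* Let $a,b$ be random points of $\mathbf A$, with $b$ discrete and $\|a-b\|_\infty\le\delta$. Put

$$a_t:=b+t(a-b),\qquad\Delta:=K_a-K_b,\qquad\sigma:=\|P_b-I\|_2+\|\Delta\|_2.$$

If $Q+H(b)+E\sigma^2=O(\rho)$, then, uniformly in $t\in[0,1]$,

$$E\frac d{dt}D(a_t)=E\langle\Delta,I-P_b\rangle+tE\|\Delta\|_2^2+o(\rho),\tag{3.7}$$

$$E\frac d{dt}\langle W,P_{a_t}\rangle=-E\langle W,\Delta\rangle+o(\rho).\tag{3.8}$$

*Proof:* Write $P=P_{a_t}$. Then $dP/dt=-P\Delta P$ and $I-P=I-P_b+tP_b\Delta P$, so $\|I-P\|_2\le C\sigma$. Since $\|\Delta\|_\infty\le C\delta$, (3.4) gives

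$$\frac d{dt}D(a_t)=\langle\Delta,(I-P)-(I-P)^2\rangle=\langle\Delta,I-P_b\rangle+t\|\Delta\|_2^2+O(\delta\sigma^2).$$

This proves (3.7).

For (3.8), we need $E\langle W,X\rangle=o(\rho)$, where $X:=P\Delta P-\Delta$. We have $\|X\|_\infty\le C\delta$ and, by (3.4), $\|X\|_2\le C\delta\sigma$.

For each value of $b$, cut $\mathbf A\cap(b+[-\delta,\delta]^Q)$ into at most $n^{2Q}$ pieces of diameter at most $n^{-2}$ in the maximum norm. Fix a point in each piece. Define $X'$ as $X$, with $a$ replaced by the point of its piece. By (3.1) and (3.3), $\|X-X'\|_\infty\le Cn^{-2}$. Consequently,

$$|E\langle W,X-X'\rangle|\le CQ/n,\qquad\|X'\|_2^2\le C\delta^2(\sigma^2+Q),\qquad H(X')\le H(b)+2Q\ln n.$$

Lemma 1 with $\lambda=c/\delta$ now gives $E\langle W,X'\rangle=O(\rho\,\delta\ln n)=o(\rho)$. □

*Proposition 1:* Let $\bar a\in\mathbf A$ be nonrandom. Suppose that there is a set $\Lambda_+$ of $Q_+$ indexes such that $\bar a+z\in\mathbf A$ whenever $z$ is supported on $\Lambda_+$ and $\|z\|_\infty\le\delta$. Then, under Condition A) and as $n\to\infty$,

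$$ED(\hat a)\le(1+o(1))\big[D(\bar a)+Q-Q_+/2\big].$$

*Proof:* Put $\rho:=Q+D(\bar a)+ED(\hat a)$. We apply Lemma 3 twice.

*Overfit.* Take $a=\hat a$, with $b$ from Lemma 2. Then $H(b)=O(\rho\,\delta\ln n)$, and $\sigma^2\le CD(\hat a)$ by (3.2) and (3.5). Lemma 1 with $\lambda=\sqrt\delta$ gives $E\langle W,P_b-I\rangle=o(\rho)$. Integrating (3.8), we obtain

$$ED(\hat a)-EF(\hat a)=E\langle W,\Delta\rangle+o(\rho).$$

The derivative of $D(a_t)$ at $t=0$ is nonnegative, and that of $F(a_t)$ at $t=1$ is nonpositive. Subtracting them and using (3.7) and (3.8) gives

$$E\|\Delta\|_2^2\le E\langle W,\Delta\rangle+o(\rho).$$

Let $w$ be the projection of $W$ on the span of all the $V_m$, which contains $\Delta$. Then $2\langle W,\Delta\rangle-\|\Delta\|_2^2\le\|w\|_2^2$ and $E\|w\|_2^2=Q$. Hence

$$ED(\hat a)-EF(\hat a)\le Q+o(\rho).\tag{3.9}$$

*Fit.* Now let $w=V(z)$ be the projection of $W$ on the span of $\{V_m,\ m\in\Lambda_+\}$. By (3.1), each $z(m)$ is a linear functional of $W$ of squared norm at most $C/n$. Thus $Ez(m)^4\le C/n^2$. Obtain $z'$ from $z$ by setting to zero the entries of modulus greater than $\delta$. For $\Delta=V(z')$,

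$$E\|\Delta-w\|_2^2\le Cn\delta^{-2}\sum_mEz(m)^4=o(Q).$$

Lemma 3 therefore applies to $b=\bar a$ and $a=\bar a+z'$. Integrate (3.7) and (3.8), and complete the square:

$$EF(a)=D(\bar a)+E\langle\Delta,I-P_{\bar a}\rangle+\tfrac12E\|\Delta-w\|_2^2-\tfrac12E\|w\|_2^2+o(\rho).$$

Because $Ew=0$, we may replace $\Delta$ by $\Delta-w$ in the second term. That term is then $o(\rho)$ by (3.2). Hence

$$EF(\hat a)\le EF(a)=D(\bar a)-Q_+/2+o(\rho).$$

Add (3.9) and absorb the error term, using $Q-Q_+/2\ge Q/2$. □

## IV. Spline Approximation

We choose $\bar a$ by local projection, in the manner of the quasi-interpolants of [9].

*Lemma 4:* Let $S\in L^2_q$ and let every $M(i)\to\infty$. There is $\bar a\in\mathbb R^Q$ such that $\bar a(m)-S(u)\to0$, uniformly over $m$ and $u\in U\cap\operatorname{supp}B_m$, and

$$D(\bar a)\le(1+o(1))\frac N2\sum_iR(i)M(i)^{-2\ell}.$$

*Proof:* Start in one dimension. For each $m$, choose a cell $I_m\subset[0,1]$ in the support of $B_m$. Project $f$ in $L^2(I_m)$ on the polynomials of degree less than $\ell$, and let $\lambda_m(f)$ be the coefficient of $B_m$ in the result. The operator $\Pi f:=\sum_m\lambda_m(f)B_m$ reproduces these polynomials.

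Let $\mathcal M$ be the moving average of half-width $L/M$, with functions extended by zero. Then

$$|\Pi f|^2\le C\mathcal M(f^2),\qquad|\Pi f-f|^2\le CM^{-2\ell}\mathcal M(|f^{(\ell)}|^2),\tag{4.1}$$

with $C$ depending only on $L$. The first inequality follows by scaling. For the second, apply the first to $f$ minus its Taylor polynomial of degree $\ell-1$ at the point in question.

In $d$ dimensions, let $S_{\bar a}:=\Pi_1\cdots\Pi_dS$, where subscripts indicate the variable acted on. The coefficient functionals are local, uniformly bounded in the maximum norm, and exact on constants. Uniform continuity of $S$ gives the first claim.

The error is $e:=S_{\bar a}-S=\sum_i\Pi_1\cdots\Pi_{i-1}(\Pi_i-I)S$. By (4.1),

$$e^2\le C_L\sum_iM(i)^{-2\ell}\varphi_i,\qquad\varphi_i:=\mathcal M_1\cdots\mathcal M_i|\partial_i^\ell S|^2,\tag{4.2}$$

and $\varphi_i\to|\partial_i^\ell S|^2$ in $L^1$.

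For bounded real $f$, the block matrix

$$\begin{pmatrix}T(s)&T(f)\\T(f)&T(f^2/s)\end{pmatrix}$$

is an integral of nonnegative definite matrices. Its Schur complement gives the Cauchy–Schwarz inequality $T(f)T(s)^{-1}T(f)\le T(f^2/s)$; compare [4]. Apply this with $f=1$ and with $f=e$:

$$\|K_{\bar a}-I\|_2^2=\operatorname{tr}[T(s)^{-1}T(e)T(s)^{-1}T(e)]\le\operatorname{tr}[T(1/s)T(e^2/s)]=N\int e^2s^{-1}\Phi_N(1/s).$$

The weights $s^{-1}\Phi_N(1/s)$ are uniformly bounded and tend to $s^{-2}$ in measure. Hence $C_L\int\varphi_is^{-1}\Phi_N(1/s)\to R(i)$, and the integral vanishes identically if $R(i)=0$.

Finally, $e\to0$ uniformly, so all eigenvalues of $K_{\bar a}$ tend uniformly to one. Therefore $D(\bar a)=(\frac12+o(1))\|K_{\bar a}-I\|_2^2$. □

## V. Rate of Growth of the Sieve

### A. Main Result

*Proposition 2:* Assume Condition A), $S\in L^2_q$, and $\min S>\epsilon$. If every $M(i)\to\infty$ and $|M|=o(N)$, then (1.1) holds. In particular, $d^{(N)}(S:\hat S)\to0$.

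*Proof:* The coefficients in Lemma 4 eventually all exceed $\epsilon+n^{-1/5}$. Proposition 1 therefore applies with $Q_+=Q\sim|M|$. Insert the bound of Lemma 4 and divide by $N$. □

*Corollary:* Suppose also that every $R(i)>0$, and let $\bar R$ be their geometric mean. The bracket in (1.1) is minimized over positive real $M$ by

$$M(i)=\big(R(i)\bar R^{-d/(2\ell+d)}\big)^{1/(2\ell)}(2\ell N)^{1/(2\ell+d)}.$$

If A3) holds for these values rounded to integers, then

$$d^{(N)}(S:\hat S)\le(1+o(1))\frac{2\ell+d}2\,\bar R^{d/(2\ell+d)}(2\ell N)^{-2\ell/(2\ell+d)}.$$

*Proof:* Write the bracket as the sum of the $d$ numbers $R(i)M(i)^{-2\ell}$ and $2\ell$ copies of $|M|/(2\ell N)$. Their product is $\bar R^d(2\ell N)^{-2\ell}$ for every $M$. Their sum is least when all are equal. □

These are the expressions (5.5) and (5.6) of [14], including saturation of the exponent at $L=q$.

### B. Complements

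Consistency is also said in [14] to require $M\to\infty$ and $|M|=o(N)$. The first requirement needs an exception, since Proposition 1 shows that a constant $S$ is estimated consistently on a fixed grid.

*Proposition 3:* Under Condition A), suppose that $d^{(N)}(S:\hat S)\to0$ along a sequence of sample sizes. Then $|M|=o(N)$ along that sequence. If some grid occurs infinitely often, then $S=S_a$ for some $a\in\mathbf A$ on that grid.

*Proof:* See Appendix A.

For splines of low order, positivity of $S$ can be dropped at the cost of a factor of at most two.

*Proposition 4:* Assume Condition A) with $N_0>0$ and $\epsilon=0$. Let $S\in L^2_q$ have a zero set of measure $\zeta$. If $\ell=1$, or if $L=2$ and $d\le3$, then (1.1) holds in the same limit with $|M|/N$ multiplied by $1+\zeta$.

*Proof:* See Appendix B.

## VI. Counterexamples

Each example satisfies all hypotheses of [14], uses $\epsilon=0$, and violates (1.1).

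*Example 1 (A Zero of S):* The obstruction here was identified by de Boor and Daniel [8]. Take the Fourier kernel with $d=1$, $N_0=1$, $L=q=3$, and $S(u)=(u-\frac12)^2$. Then $R(1)=0$.

For odd $M$, the point $\frac12$ is interior to a cell. A spline with nonnegative coefficients that vanishes there vanishes on the whole cell, so it differs from $S$. Proposition 3 gives $\liminf_Nd^{(N)}>0$ for each fixed odd $M$. If $M$ increases slowly enough through odd values, then $Nd^{(N)}/M\to\infty$.

The remaining examples use a partition of $U$ into $N$ sets $U_k$ of measure $1/N$, with diameters tending to zero. The entries of $g$ are $\sqrt N\,1_{U_k}$. Then $T(f)$ is the diagonal matrix of the averages of $f$ over these sets, and A1) and A2) hold. So does C2) of [14], after finitely many points are reassigned to put one grid point in each $U_k$.

*Example 2 (Discontinuous S):* Take $d=13$, $L=q=3$, $N_0=1$, and

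$$S=1+x(1)^2\|x\|_2^{-5},\qquad x:=u-(\tfrac12,\dots,\tfrac12).$$

The third derivatives are $O(\|x\|_2^{-6})$, so $S\in L^2_3$. Let every $M(i)=1/h$ be odd, and let the $U_k$ be cubes subdividing the cells, with $N\ge h^{-19}$. Then A3) holds, and the right side of (1.1) is $O(h^6)$.

Call the middle half of a cell, in every coordinate, its core. For $a\ge0$, the function $S_a+N_0$ varies on a core by at most a fixed factor $C_1$. Consider the cells whose centers satisfy $x(1)=0$ and $0<\|x\|_2\le\eta h^{2/5}$. In each of their cores, the values of $s$ on $|x(1)|\ge h/8$ exceed those on $|x(1)|\le\eta h$ by a factor of at least $c\eta^{-2}$.

Fix $\eta$ small enough that this factor exceeds $4C_1$. Then $(S_a+N_0)/s$ is at most $\frac12$ throughout the first region or at least $2$ throughout the second. These cells have total volume at least $ch^{29/5}$. Hence $D(a)/N\ge ch^{29/5}$ for every $a\ge0$, contradicting (1.1).

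For the last two examples, take $d=L=1$, $s\equiv1$, $M$ even, and $n$ an integer. Group adjacent cells in pairs, and divide each pair into $2n$ sets $U_k$. One set lies inside each cell, $n-1$ sets have a fraction $\theta$ of their measure in the first cell, and $n-1$ have a fraction $1-\theta$ there.

The likelihood factors over pairs. Let $y_1,y_2$ be the values of $S_a+N_0$ on a pair, and let $Y_1,Y_2$ be the squared moduli of its two single-cell observations. The negative loglikelihood of the pair is

$$\ln y_1+Y_1/y_1+\Psi(y_1,y_2),$$

where $\Psi$ does not involve $Y_1$ and is almost surely bounded below. The pair contributes at least $E[1/(2\hat y_1)]-\ln2$ to $ED(\hat a)$. By contrast, (1.1) allows only $1+o(1)$ per pair.

*Example 3 (No Floor):* Let $N_0=0$ and $\theta=\frac14$, so that A3) holds. The function $\Psi(\cdot,1)$ is bounded on $[0,1]$. For $Y_1\le1$, comparison with $(y_1,y_2)=(Y_1,1)$ gives $\hat y_1\le ZY_1$, where $Z$ is finite and independent of $Y_1$. Since $Y_1$ is exponential, $E[1/\hat y_1]=\infty$, and the risk is infinite.

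*Example 4 (Unresolved Splines):* Let $0<N_0<\frac12$ and $\theta=\frac12$. The other $2n-2$ observations have model variance $(y_1+y_2)/2$. Comparison with $(1,1)$ and the law of large numbers give $\hat y_1+\hat y_2\to2$ in probability.

Suppose that $N_0\le Y_1\le\frac12$, $1\le Y_2\le2$, and $1\le\hat y_1+\hat y_2\le3$. Comparison with $(Y_1,\hat y_1+\hat y_2-Y_1)$ gives $\ln\hat y_1\le\ln Y_1+\ln3+4$. Thus

$$\liminf E[1/\hat y_1]\ge c\ln\frac1{2N_0},$$

with an absolute constant $c$. This contradicts (1.1) for small $N_0$.

## VII. Conclusion

Under Condition A) and $\min S>\epsilon$, the risk bound and mesh size of [14] follow from an entropy estimate, two applications of one quadratic expansion, and a matrix Cauchy–Schwarz inequality. The proof needs no concavity of the likelihood, no upper bound on the coefficients, and no minimum speed of growth for $N/|M|$.

The counterexamples do not show that these hypotheses are the weakest possible. In particular, we have not settled:

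- discontinuous $S$ in low dimension, such as $d=2$ and $q=1$;
- the noise-free Fourier model without a floor;
- kernels that violate A2);
- removal of the factor $1+\zeta$ in Proposition 4;
- whether, for $d\ge2$, consistency forces each $M(i)$ with $R(i)>0$ to diverge.

## Appendix

### A. Proof of Proposition 3

Write $P=P_{\hat a}$. By hypothesis, $ED(\hat a)=o(N)$. Some $m$ has $\operatorname{tr}V_m\le Cn$, and $cn\le\|V_m\|_2^2\le(\operatorname{tr}V_m)^2$. Hence $n\ge c$.

Fix $\delta$ and take $b$ from Lemma 2. Lemma 1, with $X=(P_b-I)^2$ and constant $\lambda$, gives

$$E\|(P_b-I)\xi\|_2^2\le C[H(b)+ED(\hat a)]\le C\delta\ln(1/\delta)N+o(N).$$

Since $\|P-P_b\|_\infty\le C\delta$ and $\delta$ is arbitrary, $E\|(P-I)\xi\|_2^2=o(N)$.

Let $Z$ be the sum of those $V_m$ with $\langle W,V_m\rangle>0$, so that $\|Z\|_\infty\le C$. Increasing coefficients is always admissible, so optimality of $\hat a$ gives $\xi^\dagger PZP\xi\le\operatorname{tr}[PZ]$. Therefore

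$$E\langle W,Z\rangle\le CE\big[\|(P-I)\xi\|_2\|\xi\|_2+\sqrt N\|P-I\|_2\big]=o(N).$$

On the other hand, Hölder's inequality and the moments in Section III-B give

$$E\langle W,Z\rangle=\tfrac12\sum_mE|\langle W,V_m\rangle|\ge\tfrac16\sum_m\|V_m\|_2\ge cN/\sqrt n.$$

Thus $n\to\infty$, which means $|M|=o(N)$.

Now let the grid be fixed along a subsequence. Choose nonrandom $a_N\in\mathbf A$ with $D(a_N)=o(N)$. By (3.6) they are bounded, so we may assume $a_N\to a\in\mathbf A$. By (3.2),

$$\|K_{a_N}-I\|_2\le\|K_{a_N}\|_\infty\|P_{a_N}-I\|_2=o(\sqrt N).$$

By (3.1), the same holds for $\|K_a-I\|_2$. For $f=S_a-S$, (2.1) then gives $\int f\Phi_Nf\to0$, and A1) forces $f=0$. □

### B. Proof of Proposition 4

It suffices to obtain Lemma 4 with $\bar a\ge0$. Indeed, the set $\Lambda_+:=\{m:\bar a(m)\ge n^{-1/5}\}$ then satisfies $\liminf Q_+/Q\ge1-\zeta$, and Proposition 1 gives the result.

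If $\ell=1$, the coefficients in Lemma 4 are averages of $S$, hence nonnegative.

Let $L=\ell=2$ and $d\le3$. The spline $B_m$ peaks at a vertex $v_m$ of its chosen product cell $I_m$. Contract that cell toward $v_m$ by the factor $2^{-k}$, and let $p_k$ be the $L^2$ projection of $S$ on the multilinear functions over the contracted cell. Then $p_0(v_m)=\bar a(m)$ and $p_k(v_m)\to S(v_m)$.

The difference $p_{k+1}-p_k$ is the projection of $S-p_k$ over the smaller cell. Scaling, together with (4.2) for a one-cell grid, gives

$$|p_{k+1}(v_m)-p_k(v_m)|^2\le C\,2^{k(d-4)}\sum_iM(i)^{-4}\,|M|\int_{I_m}|\partial_i^2S|^2,$$

with $C$ depending only on $d$. The square roots are summable in $k$. Replacing every $\bar a(m)$ by $S(v_m)\ge0$ therefore changes the spline by a function whose square is at most

$$C\sum_iM(i)^{-4}\mathcal M_1\cdots\mathcal M_d|\partial_i^2S|^2.$$

This has the same form as (4.2), and the rest of the proof of Lemma 4 applies with a larger $C_L$. □

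## References

[1] H. Akaike, "A new look at the statistical model identification," *IEEE Trans. Automat. Contr.*, vol. 19, pp. 716–723, 1974.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[3] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," arXiv:1712.10087.

[4] M.-D. Choi, "A Schwarz inequality for positive linear maps on C\*-algebras," *Illinois J. Math.*, vol. 18, pp. 565–574, 1974.

[5] Y. Chow and U. Grenander, "A sieve method for the spectral density," *Ann. Statist.*, vol. 13, pp. 998–1010, 1985.

[6] R. Dahlhaus and W. Polonik, "Nonparametric quasi-maximum likelihood estimation for Gaussian locally stationary processes," *Ann. Statist.*, vol. 34, pp. 2790–2824, 2006.

[7] C. de Boor, *A Practical Guide to Splines*. New York: Springer-Verlag, 1978.

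[8] C. de Boor and J. W. Daniel, "Splines with nonnegative B-spline coefficients," *Math. Comp.*, vol. 28, pp. 565–568, 1974.

[9] C. de Boor and G. J. Fix, "Spline approximation by quasiinterpolants," *J. Approx. Theory*, vol. 8, pp. 19–45, 1973.

[10] U. Grenander, *Abstract Inference*. New York: Wiley, 1981.

[11] P. J. Huber, "The behavior of maximum likelihood estimates under nonstandard conditions," in *Proc. 5th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1967, pp. 221–233.

[12] C. Kooperberg, C. J. Stone, and Y. K. Truong, "Rate of convergence for logspline spectral density estimation," *J. Time Series Anal.*, vol. 16, pp. 389–401, 1995.

[13] P. Moulin, "A method of sieves for radar imaging and spectrum estimation," D.Sc. dissertation, Washington Univ., St. Louis, MO, 1990 (as cited in [14]).

[14] P. Moulin, J. A. O'Sullivan, and D. L. Snyder, "A method of sieves for multiresolution spectrum estimation and radar imaging," *IEEE Trans. Inform. Theory*, vol. 38, pp. 801–813, 1992.

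[15] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," arXiv:1511.05219.

[16] L. L. Schumaker, *Spline Functions: Basic Theory*. New York: Wiley, 1981.

[17] V. Spokoiny, "Parametric estimation. Finite sample theory," *Ann. Statist.*, vol. 40, pp. 2877–2909, 2012.
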